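# HOW FAR INTEGER LINEAR FORMS CAN IMPROVE THE GLOBAL OPTIMALITY CONDITIONS FOR MIXED INTEGER WEAKLY CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** At an interior point, the sufficient global optimality condition of Wu, Quan and Bai uses only the integrality of the $n$ integer coordinates. We replace these coordinates by $n+k$ integer linear forms chosen in advance from the quadratic part, which is assumed positive definite. The loss of such a condition is the factor by which it shrinks the set of gradients that make an integer point optimal for the quadratic part. We determine the best worst-case loss for every $k$, up to absolute constants. It is $n$ for $k\le\ln n$, it is $n\sqrt{\ln(2+n/k)/k}$ for $\ln n\le k\le n$, and it is $\sqrt n$ for all $k\ge n$. The upper bound also gives a necessary condition for minimizers far enough from the boundary of the box. For some quadratic parts, every unimodular change of variables chosen in advance has loss $\Omega(n^{2+\sqrt2})$. This follows from a lower bound on the simultaneous reduction of a random lattice and its dual.

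**Keywords.** Global optimality conditions, mixed integer programming, split inequalities, Voronoi cell, lattice basis reduction.

**AMS (MOS) subject classification:** 90C11, 90C26, 90C46, 11H55.

## 1 Introduction

Wu, Quan and Bai [23] studied the mixed integer weakly concave programming problem

$$
(MIP)\qquad
\begin{aligned}
\min\quad & f(x)=\tfrac12x^TAx+d^Tx-g(x)\\
\text{s.t.}\quad & x_j\in\{p_j,p_j+1,\dots,q_j\},\quad j=1,\dots,n,\\
& x_j\in[p_j,q_j],\quad j=n+1,\dots,n+l .
\end{aligned}
$$

Here $A$ is symmetric, $g$ is convex and twice continuously differentiable, and the first $n$ pairs of bounds are integers. In our notation $n\ge2$ counts only the integer variables. Let $\mathcal F$ be the feasible set and $\bar{\mathcal F}$ its convex hull.

The conditions in [23] carry those of Beck and Teboulle [3] and Jeyakumar and Huy [12] over to general integer ranges. An integer variable may then lie strictly between its bounds, and this is the case we examine.

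Let $W$ be an integer matrix with nonzero columns $w_1,\dots,w_m\in\mathbb Z^n$, and put $\hat w_i=(w_i,0)\in\mathbb R^{n+l}$. At $\bar x\in\mathcal F$, ask for multipliers $\gamma_i\in\mathbb R$ with

$$
[SCW]\qquad \nabla f(\bar x)=\sum_i\gamma_i\hat w_i,\qquad 2\sum_i|\gamma_i|\hat w_i\hat w_i^T\preceq A-\nabla^2g(x)\quad\forall x\in\bar{\mathcal F}.
$$

This condition is sufficient for global optimality. At an interior point of $\bar{\mathcal F}$, the choice $W=I$ gives exactly condition $[SC1]$ of [23]. A unimodular $W$ gives the same test after a change of integer variables. We ask how much the best $W$ can achieve.

Suppose that $A\succ0$, and let $S$ be the $n\times n$ Schur complement obtained by eliminating the continuous variables. The gradients that make an integer point optimal for the quadratic part form the set

$$
K(S):=\{c\in\mathbb R^n\mid c^Tz+\tfrac12z^TSz\ge0\ \ \forall z\in\mathbb Z^n\}.
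$$

Define the *loss* $\rho(S,W)$ as the least $\rho$ such that every $c\in K(S)$ has a representation

$$
c=\sum_i\gamma_iw_i,\qquad 2\sum_i|\gamma_i|w_iw_i^T\preceq\rho S, \tag{1.1}
$$

and as $\infty$ if there is no such $\rho$. For $g=0$, it is the least factor by which $K(S)$ must be shrunk before $[SCW]$ accepts all of it. The forms may depend on $S$ but not on $c$, while the multipliers may depend on both.

The inequalities behind $[SCW]$ are quadratic split inequalities, studied by Burer and Letchford [5], Buchheim and Traversi [4], and Park and Boyd [17]. Wei, Xu and Yu [22] recently proved that they describe the integer quadratic moment hull if and only if $n\le5$. The set $K(S)$ is a linear image of a lattice Voronoi cell, and exact polyhedral lifts of such cells can need $2^{\Omega(n/\log n)}$ facets [19]. The closest quantitative work is that of Aharonov and Regev [1], who use polynomially many dual lattice vectors to certify the distance to a lattice within a factor $O(\sqrt n)$. That approximates the optimal value, whereas $[SCW]$ certifies exact optimality. We know of no earlier determination of the loss.

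Put $\theta(n,0):=1$ and, for $k\ge1$,

$$
\theta(n,k):=\min\Big\{n,\ \max\Big\{1,\frac{k}{\ln(2+n/k)}\Big\}\Big\}.
$$

We prove that there are absolute constants $c_1,C_1>0$ such that, for all $n\ge2$ and $k\ge0$,

$$
\frac{c_1n}{\sqrt{\theta(n,k)}}\ \le\ \sup_{S\succ0}\ \inf_{W\in\mathbb Z^{n\times(n+k)}}\rho(S,W)\ \le\ \frac{C_1n}{\sqrt{\theta(n,k)}}. \tag{1.2}
$$

Thus $2n$ forms reach the order $\sqrt n$, and no larger number does better. We also prove that, for an absolute $c_2>0$ and all large $n$,

$$
\sup_{S\succ0}\ \inf_{W\in GL_n(\mathbb Z)}\rho(S,W)\ \ge\ c_2\,n^{2+\sqrt2}. \tag{1.3}
$$

So in the worst case, lattice basis reduction followed by $[SC1]$ is much weaker than the use of $n$ forms that need not be a basis. The proof of (1.3) also gives a lower bound of order $n^2$ in Seysen's problem [20] of reducing a basis together with its dual. The earlier lower bound known to us has order $n$.

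Section 2 proves the upper bound in (1.2) and derives a necessary condition. Section 3 treats the sufficient condition and the lower bound in (1.2). Section 4 proves (1.3).

## 2 Necessary global optimality conditions with integer forms for (MIP)

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|$ for the operator norm. For a lattice $\Gamma$, let $\mu(\Gamma)$ be its covering radius and $\Gamma^*$ its dual. Its Voronoi cell $\mathrm{Vor}(\Gamma)$ is the set of points having $0$ as a nearest lattice point. If $\Gamma'$ is a primitive sublattice, $\Gamma/\Gamma'$ is identified with the projection of $\Gamma$ orthogonal to $\Gamma'$.

Given $S\succ0$, put $\Gamma=S^{1/2}\mathbb Z^n$ and $\Lambda=\Gamma^*$. Substitute $c=S^{1/2}x$ and $w_i=S^{1/2}v_i$. Then $c\in K(S)$ means $x\in\mathrm{Vor}(\Gamma)$, integrality of $w_i$ means $v_i\in\Lambda$, and (1.1) becomes

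$$
x=\sum_i\gamma_iv_i,\qquad 2\sum_i|\gamma_i|v_iv_i^T\preceq\rho I. \tag{2.1}
$$

A lattice is *stable* if its determinant is $1$ and all its sublattices have determinant at least $1$. We use three known facts, the first two of which can be found in [18].

**(F1)** Every lattice has a canonical filtration $0=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma$ by primitive sublattices, in which $\Gamma_i/\Gamma_{i-1}$ is $r_i$ times a stable lattice and $r_1<r_2<\cdots$. The dual of a stable lattice is stable.

**(F2)** For a primitive sublattice $\Gamma'$, we have $\mu(\Gamma)^2\le\mu(\Gamma')^2+\mu(\Gamma/\Gamma')^2$.

**(F3)** There is an absolute constant $\kappa$ such that every stable lattice of rank $n$ has covering radius at most $\kappa\sqrt n$. Regev and Stephens-Davidowitz [18, Theorem 6.7] proved this with $\kappa$ proportional to the slicing constant, and Klartag and Lehec [14] proved that this constant is bounded.

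The first lemma extends (F3) to other Euclidean norms. The use of the canonical filtration to estimate covering radii follows [7], [18].

**Lemma 2.1.** *If $\Gamma$ is stable and $Q\succ0$, then $\mu(Q^{1/2}\Gamma)^2\le\kappa^2\operatorname{tr}Q$.*

*Proof.* Let the quotients of the canonical filtration of $Q^{1/2}\Gamma$ have ranks $n_i$ and scales $r_i$. By (F2) and (F3), it suffices to prove $\sum_in_ir_i^2\le\operatorname{tr}Q$.

Cut the increasing list of eigenvalues of $Q$ into consecutive groups of sizes $n_1,n_2,\dots$, with geometric means $\omega_1,\omega_2,\dots$. Put $T_i=\sum_{h\le i}n_h\ln(\omega_h/r_h^2)$. By stability and eigenvalue interlacing, a rank $q$ sublattice of $Q^{1/2}\Gamma$ has squared determinant at least the product of the $q$ smallest eigenvalues. Hence $T_i\le0$, with equality for $i=0$ and for the last $i$. Therefore

$$
\operatorname{tr}Q-\sum_in_ir_i^2\ \ge\ \sum_in_i(\omega_i-r_i^2)\ \ge\ \sum_ir_i^2(T_i-T_{i-1})\ \ge\ 0 .
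$$

The second inequality uses $t-1\ge\ln t$. The third follows by summation by parts, since $r_i$ increases. □

The next lemma rounds many points while controlling the operator norm of the errors. Its proof adapts the barrier argument of Batson, Spielman and Srivastava [2].

**Lemma 2.2.** *Let $\Lambda$ be a full-rank lattice in a Euclidean space, and let $B\succ0$ satisfy $\mu(Q^{1/2}\Lambda)^2\le\operatorname{tr}(QB)$ for all $Q\succ0$. Suppose points $y_1,\dots,y_m$ are presented one at a time, each possibly depending on the earlier answers. Then one can answer with vectors $e_i$ such that $y_i+e_i\in\Lambda$ and*

$$
\sum_{i=1}^me_ie_i^T\preceq2(m\|B\|+\operatorname{tr}B)I .
$$

*Proof.* Put $u_i=2(i\|B\|+\operatorname{tr}B)$ and $G_i=\sum_{h\le i}e_he_h^T$. We maintain

$$
G_i\prec u_iI,\qquad \phi_i:=\operatorname{tr}\big(B(u_iI-G_i)^{-1}\big)\le\tfrac12 .
$$

Both hold for $i=0$. Given them for $i$, let $R=(u_{i+1}I-G_i)^{-1}$ and $\Delta=\phi_i-\operatorname{tr}(BR)$. Since $(u_iI-G_i)^{-1}-R\succeq2\|B\|R^2$, we have $\Delta\ge2\|B\|\operatorname{tr}(RBR)>0$. Thus $Q=R+RBR/\Delta$ satisfies $\operatorname{tr}(QB)\le\frac12+\frac12$.

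By hypothesis there is an $e$ with $y_{i+1}+e\in\Lambda$ and $e^TQe\le1$. Take $e_{i+1}=e$. Then $e^TRe<1$, so $G_{i+1}\prec u_{i+1}I$. The Sherman–Morrison formula gives

$$
\phi_{i+1}=\operatorname{tr}(BR)+\frac{e^TRBRe}{1-e^TRe}\le\operatorname{tr}(BR)+\Delta=\phi_i .\qquad\square
$$

We will round a frame taken from the kernel of a random matrix $\Phi$, and the errors must not accumulate under $\Phi$. In the next lemma, (2.2) is the usual robust form of the Garnaev–Gluskin estimate [9], [10]. The matrix $D$ feeds earlier errors into later targets, as in noise-shaping quantization [6].

**Lemma 2.3.** *Let $m\ge1$ and $k\ge0$ be integers and let $s>0$. Suppose that either $k=0$ and $s\le1$, or $1<s\le m$ and $k\ge128\,s\ln(em/s)$. Then there are a $k\times m$ matrix $\Phi$ and a lower triangular $m\times m$ matrix $D$ with unit diagonal such that $\|D\|\le9$, $\|\Phi D\|\le4$ and*

$$
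|y|\le2|\Phi y|+4|y|_1/\sqrt s\qquad\forall y\in\mathbb R^m. \tag{2.2}
$$

*Proof.* If $k=0$, take $D=I$. Otherwise let $\Phi$ have independent $N(0,1/k)$ entries, and put $t=\lceil s\rceil\le k/16$. Cut $\Phi$ into consecutive column blocks $\Phi^1,\Phi^2,\dots$ of width $4k$, allowing the first to be narrower.

The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+\tau$ of $\sqrt a$, except with probability at most $2e^{-\tau^2/2}$ [8, Theorem II.13]. Apply this with $\tau=\sqrt k/4$. Except with probability at most $4(em/s)^{2s}e^{-k/32}<1$, the following hold:

- every $t$-column submatrix has its singular values in $[\frac12,\frac32]$;
- every block has norm at most $4$;
- every block $\Phi^i$ after the first has a right inverse $\Psi^i$ of norm at most $2$.

Fix such a $\Phi$. Write $y=y^0+y^1+\cdots$ by grouping the coordinates $t$ at a time, in decreasing order of absolute value. Then $\sum_{i\ge1}|y^i|\le|y|_1/\sqrt t$ and $|y^0|\le2|\Phi y|+3\sum_{i\ge1}|y^i|$. This proves (2.2).

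Let $D$ be block bidiagonal, with identity diagonal blocks and with $-\Psi^{i+1}\Phi^i$ in position $(i+1,i)$. Then $\|D\|\le9$. All blocks of $\Phi D$ vanish except the last, which equals the last block of $\Phi$. □

**Theorem 2.1.** *For every $S\succ0$ and $k\ge0$ there is an integer matrix $W$ with $n+k$ columns such that $\rho(S,W)\le C_1n/\sqrt{\theta(n,k)}$.*

*Proof.* Zero columns can be discarded and columns can be repeated. So it suffices to use at most $n+k$ columns, and we may assume $k\le n$.

Call $\sigma\in(0,1]$ *admissible* if $\sigma=1/n$ or $512\,\sigma\ln(2e/\sigma)\le k/n$. For $k\ge1$, the value $\sigma=\eta k/(n\ln(2+n/k))$ satisfies

$$
\ln(2e/\sigma)\le(\ln(2e/\eta)+2)\ln(2+n/k).
$$

It is therefore admissible for a small absolute $\eta>0$. Hence it is enough to obtain loss $O(\sqrt{n/\sigma})$ for every admissible $\sigma$.

1°. *Separation of scales.* We treat the scales of the lattice separately, as is done for embeddings of flat tori in [11]. The quotients of the canonical filtration of $\Gamma$ span mutually orthogonal subspaces. For $j\in\mathbb Z$, let $E_j$ be the sum of those with scale in $[2^j,2^{j+1})$. Let $P_j$ be the orthogonal projection onto $E_j$ and let $n_j=\dim E_j$. From now on, scale indices run over the values with $n_j>0$. Put

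$$
N_j=\sum_{i\ge j}2^{j-i}n_i,\qquad\text{so that}\qquad n_j\le N_j\le n,\quad\sum_jN_j\le2n .
$$

If $x\in\mathrm{Vor}(\Gamma)$, its projection onto $E_{\le j}$ lies in the Voronoi cell of $\Gamma\cap E_{\le j}$. By (F2) and (F3),

$$
|P_jx|\le\mu(\Gamma\cap E_{\le j})\le2^{j+1}\kappa\sqrt n . \tag{2.3}
$$

Let $\Lambda_j=\Lambda\cap E_{\ge j}$. It is filtered by lattices $\Lambda\cap\Gamma_h^\perp$. The successive quotients are the duals $(\Gamma_h/\Gamma_{h-1})^*$, each of which is $1/r_h$ times a stable lattice. Apply (F2) in the norm $(y^TQy)^{1/2}$. The quotient norm of a vector is at most its own norm, so Lemma 2.1 bounds each quotient in terms of the compression of $Q$ to its span. Hence, for all $Q\succ0$ on $E_{\ge j}$,

$$
\mu(Q^{1/2}\Lambda_j)^2\le\kappa^2\sum_{i\ge j}4^{-i}\operatorname{tr}(QP_i). \tag{2.4}
$$

2°. *Allocation of the extra forms.* Put $s_j=\sigma N_j$. Let $k_j=0$ if $s_j\le1$, and $k_j=\lceil128s_j\ln(2e/\sigma)\rceil$ otherwise. Admissibility gives $k_j\le kN_j/(2n)$. Thus $m_j:=n_j+k_j\le2N_j$ and $\sum_jm_j\le n+k$.

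Lemma 2.3 applies to $(m_j,k_j,s_j)$ and gives matrices $\Phi_j,D_j$. Since $\dim\ker\Phi_j\ge n_j$, there is an $m_j\times n$ matrix $X_j$, with rows in $E_j$, such that

$$
\Phi_jX_j=0,\qquad|X_j\xi|=|P_j\xi|\quad\forall\xi\in\mathbb R^n .
$$

3°. *Rounding.* Put $t_j=4^j/N_j$. We choose a matrix $Z_j$, with rows in $E_{\ge j}$, so that every row of

$$
U_j:=106\kappa X_j+D_jZ_j
$$

lies in $\sqrt{t_j}\,\Lambda_j$. Since $D_j$ is lower triangular with unit diagonal, each row of $U_j$ equals the corresponding row of $Z_j$ plus a target determined by the earlier rows of $Z_j$.

Let $T=\sum_{i\ge j}2^{(i-j)/2}P_i$. By (2.4), the lattice $\sqrt{t_j}\,T\Lambda_j$ in $E_{\ge j}$ satisfies the hypothesis of Lemma 2.2 with

$$
B=\frac{\kappa^2}{N_j}\sum_{i\ge j}2^{j-i}P_i,\qquad\|B\|=\frac{\kappa^2}{N_j},\qquad\operatorname{tr}B=\kappa^2 .
$$

Apply that lemma to the images of the targets under $T$, and map the answers back by $T^{-1}$. As $m_j\le2N_j$, this produces $Z_j$ with

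$$
|Z_j\xi|^2\le6\kappa^2\sum_{i\ge j}2^{j-i}|P_i\xi|^2\qquad\forall\xi\in\mathbb R^n. \tag{2.5}
$$

Write the rows of $U_j$ as $\sqrt{t_j}\,v_{jh}^T$, $h=1,\dots,m_j$. The vectors $v_{jh}\in\Lambda$ are our forms.

4°. *The quadratic estimate.* By (2.5), $\sum_j|Z_j\xi|^2\le12\kappa^2|\xi|^2$. Since $\|D_j\|\le9$ and $106+9\sqrt{12}<138$,

$$
\sum_{j,h}t_jv_{jh}v_{jh}^T=\sum_jU_j^TU_j\preceq(138\kappa)^2I. \tag{2.6}
$$

5°. *The linear estimate.* By (2.2), $\Phi_jX_j=0$ and (2.5),

$$
\frac{4|U_j\xi|_1}{\sqrt{s_j}}\ \ge\ 106\kappa|P_j\xi|-17|Z_j\xi|\ \ge\ 106\kappa|P_j\xi|-51\kappa\sum_{i\ge j}|P_i\xi| .
$$

Multiply by $2^j\sqrt\sigma/4$ and sum over $j$. Since $\sum_{j\le i}2^j\le2^{i+1}$, we obtain

$$
\sum_{j,h}t_j|v_{jh}^T\xi|=\sum_j\sqrt{t_j}\,|U_j\xi|_1\ \ge\ \kappa\sqrt\sigma\sum_j2^j|P_j\xi| .
$$

Together with (2.3), this shows that every $x\in\mathrm{Vor}(\Gamma)$ satisfies

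$$
x^T\xi\le2\sqrt{n/\sigma}\,\sum_{j,h}t_j|v_{jh}^T\xi|\qquad\forall\xi\in\mathbb R^n .
$$

The right side is the support function of the set of sums $\sum\gamma_{jh}v_{jh}$ with $|\gamma_{jh}|\le2\sqrt{n/\sigma}\,t_j$. Hence $x$ is such a sum. By (2.6), condition (2.1) holds with $\rho=4(138\kappa)^2\sqrt{n/\sigma}$. □

**Corollary 2.1.** *Let $A\succ0$, let $W$ be given by Theorem 2.1, and put $\rho=C_1n/\sqrt{\theta(n,k)}$. Suppose that $\bar x$ is a global minimizer of (MIP) and that $\bar{\mathcal F}$ contains $\{\bar x+h\mid h^TAh\le\operatorname{tr}A\}$. Then there are multipliers $\gamma_i$ with*

$$
[NCW]\qquad\nabla f(\bar x)=\sum_i\gamma_i\hat w_i,\qquad2\sum_i|\gamma_i|\hat w_i\hat w_i^T\preceq\rho A .
$$

*Proof.* Since $\bar x$ is interior, $\nabla f(\bar x)=(c,0)$ for some $c\in\mathbb R^n$. As observed in [23], convexity of $g$ gives

$$
\nabla f(\bar x)^Th+\tfrac12h^TAh\ge0\qquad\text{whenever }\bar x+h\in\mathcal F. \tag{2.7}
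$$

Suppose that $x=S^{-1/2}c\notin\mathrm{Vor}(\Gamma)$. Choose $\tau\in(0,1)$ with $\tau x$ on the boundary of the cell. Some nonzero $b=S^{1/2}z\in\Gamma$ satisfies $\tau x^Tb+\frac12|b|^2=0$. Hence $c^Tz+\frac12z^TSz<0$ and $|b|\le2|\tau x|\le2\mu(\Gamma)$.

Independent unbiased rounding of coordinates shows that $\mu(\Gamma)^2\le\frac14\operatorname{tr}S$. So $z^TSz\le\operatorname{tr}S\le\operatorname{tr}A$. Extend $z$ by continuous coordinates to a vector $h$ with $h^TAh=z^TSz$. Then $\bar x+h\in\mathcal F$, contradicting (2.7).

Thus $c\in K(S)$. The conclusion follows from (1.1) and $\operatorname{diag}(S,0)\preceq A$. □

Remark 3.1 of [23] notes that the necessary and sufficient conditions there coincide when $g=0$ and $A$ is diagonal. For $g=0$, any $A\succ0$ and points as in Corollary 2.1, the conditions $[NCW]$ and $[SCW]$ with $2n$ forms differ only by a factor $O(\sqrt n)$.

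## 3 Sufficient global optimality conditions with integer forms for (MIP)

We first record the sufficiency of $[SCW]$. This is the underestimator argument of [23], applied to the split inequalities of [5].

**Theorem 3.1.** *If $[SCW]$ holds at $\bar x\in\mathcal F$, then $\bar x$ is a global minimizer of (MIP).*

*Proof.* For $x\in\mathcal F$, the numbers $z_i=\hat w_i^T(x-\bar x)$ are integers. Taylor's formula gives $f(x)-f(\bar x)\ge\sum_i(\gamma_iz_i+|\gamma_i|z_i^2)\ge0$. □

**Corollary 3.1.** *Let $A\succ0$, and let $W$ and $\rho$ be as in Corollary 2.1. Suppose that $\nabla^2g\preceq(1-\delta)A$ on $\bar{\mathcal F}$ for some $\delta\in(0,1]$. Then $[SCW]$ holds at every $\bar x\in\mathcal F$ with $\nabla f(\bar x)\in(\delta/\rho)K(S)\times\{0\}$.*

*Proof.* Multiply the multipliers in (1.1) by $\delta/\rho$, and use $\operatorname{diag}(S,0)\preceq A$. □

**Example 3.1.** Minimize

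$$
f(x)=\tfrac52x_1^2+2x_1x_2+\tfrac52x_2^2+2x_1+2x_2-\sqrt{1+x_1^2+x_2^2}
$$

over $\{-3,\dots,3\}^2$. Here $\nabla f(0)=(2,2)^T$ and

$$
\nabla^2f(x)\succeq H:=\begin{pmatrix}4&2\\2&4\end{pmatrix},
$$

with equality at $x=0$. The forms $x_1$, $x_2$ and $x_1+x_2$, with multipliers $1$, satisfy $[SCW]$ at $0$. So $0$ is a global minimizer.

No two forms suffice. Indeed, we may discard zero multipliers and change signs so that all $\gamma_i>0$. The quadratic $2x_1+2x_2+\frac12x^THx$ vanishes at $(-1,0)$ and $(0,-1)$. This forces $2\sum\gamma_iw_iw_i^T=H$ and $w_i\in\{0,1\}^2$. The three possible matrices $w_iw_i^T$ are linearly independent, and $H$ needs all of them. In particular, $[SC1]$ fails at $0$ after every unimodular change of variables.

For the lower bounds, put

$$
\lambda:=\frac n{2\pi e}.
$$

Let $\Lambda$ be a random lattice of determinant $1$, drawn from the invariant probability measure, and let $\Gamma=\Lambda^*$, which has the same distribution. By Siegel's theorem [21], the expected number of nonzero lattice vectors in a ball equals its volume. The ball of radius $\sqrt\lambda$ has volume at most $(\pi n)^{-1/2}$, and vectors occur in opposite pairs. So, with probability at least $1-(\pi n)^{-1/2}$,

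$$
|v|^2\ge\lambda\qquad\text{for all nonzero }v\in\Gamma\cup\Lambda. \tag{3.1}
$$

In that case $\mathrm{Vor}(\Gamma)$ contains the ball of radius $\sqrt\lambda/2$.

**Theorem 3.2.** *Let $S$ be a Gram matrix of a lattice $\Gamma$ satisfying (3.1). For every $k\ge0$ and every integer matrix $W$ with $n+k$ columns, $\rho(S,W)\ge c_1n/\sqrt{\theta(n,k)}$.*

*Proof.* Adding a column cannot increase the loss, and $\theta(n,1)=\theta(n,0)$. So assume $k\ge1$. Put $m=n+k$ and assume $\rho=\rho(S,W)<\infty$. For a unit vector $\xi$, apply (2.1) to $x=\frac12\sqrt\lambda\,\xi$.

1°. Taking traces gives $2\lambda\sum_i|\gamma_i|\le\rho n$. By the Cauchy–Schwarz inequality,

$$
\frac\lambda4=\Big(\sum_i\gamma_iv_i^T\xi\Big)^2\le\sum_i|\gamma_i|\cdot\sum_i|\gamma_i|(v_i^T\xi)^2\le\frac{\rho n}{2\lambda}\cdot\frac\rho2 .
$$

Thus $\rho\ge\lambda/\sqrt n$. This proves the theorem when $n/k<e^{20}$, since $\theta(n,k)$ is then at least a constant multiple of $n$.

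2°. Let $U$ be the matrix with unit columns $v_i/|v_i|$. Since $2|\gamma_i||v_i|^2\le\rho$, we have $|\gamma_i||v_i|\le\rho/(2\sqrt\lambda)$. Taking the inner product of (2.1) with $\xi$ and using homogeneity, we get

$$
|U^T\xi|_1\ge(\lambda/\rho)|\xi|\qquad\forall\xi\in\mathbb R^n. \tag{3.2}
$$

3°. Suppose that $n/k\ge e^{20}$. We adapt the packing argument of Foucart, Pajor, Rauhut and Ullrich [9]. Put $s=\lceil20k/\ln(2+n/k)\rceil$, so that $s\le k$ and $s\le21\theta(n,k)$.

By [9, Lemma 2.3], there are at least $(m/(4s))^{s/2}$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise intersections have size less than $s/2$. This number exceeds $9^k$, because

$$
\frac s2\ln\frac m{4s}\ \ge\ \frac s2\ln\frac n{4k}\ \ge\ \frac s4\ln(2+n/k)\ \ge\ 5k .
$$

For each subset choose a vector $\varepsilon\in\{0,\pm1\}^m$ with that support and with $|U\varepsilon|\le\sqrt s$. This is possible since $|U\varepsilon|^2$ has mean $s$ over random signs.

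The quotient of $(\mathbb R^m,|\cdot|_1)$ by the range of $U^T$ has dimension $k$. By comparison of volumes, its ball of radius $s$ contains at most $9^k$ points at mutual distances greater than $s/4$. So two of the chosen vectors have a difference $y$ satisfying

$$
U^T\xi=y+e,\qquad|e|_1\le s/4,
$$

for some $\xi$ and $e$. The entries of $y$ are at most $2$ in absolute value. Also $|y|^2\ge s$, $|y|_1\le2s$ and $|Uy|\le2\sqrt s$. Consequently

$$
s/2\le y^T(y+e)=(Uy)^T\xi\le2\sqrt s\,|\xi| .
$$

Thus $|\xi|\ge\sqrt s/4$, while $|U^T\xi|_1\le9s/4$. Now (3.2) gives $\rho\ge\lambda/(9\sqrt s)$. □

Theorems 2.1 and 3.2 prove (1.2).

**Remark 3.1.** A lower bound on the loss gives instances of (MIP). If $1\le\rho<\rho(S,W)$, choose $c\in K(S)$ for which (1.1) is impossible. Take $A=S$, $d=c/\rho$, $g=0$, $l=0$, and any box with $0$ in its interior. Then $0$ is a global minimizer, and it remains one when $d$ is multiplied by $\rho$. Nevertheless $[SCW]$ fails at $0$.

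## 4 Sufficient global optimality conditions after a unimodular change of variables

When $W$ is unimodular, the vectors $v_i$ form a basis of $\Lambda$, and the multipliers are determined by the dual basis. We show that the two bases cannot both be short. First-moment counts of bases of a random lattice appear in Kim and Venkatesh [13]. Laarhoven [15] proves a lower bound valid for all its bases, for the different quantity of prefix determinants.

For $\Omega\subset SL_n(\mathbb R)$, let $\operatorname{vol}\Omega$ be the Lebesgue measure of $\{\tau V\mid0<\tau\le1,\ V\in\Omega\}$. In this normalization a fundamental domain of $SL_n(\mathbb Z)$ has volume $\zeta(2)\cdots\zeta(n)/n$ [21]. Hence

$$
\mathbb P(\Lambda\text{ has a basis matrix in }\Omega)\le n\operatorname{vol}\Omega. \tag{4.1}
$$

**Lemma 4.1.** *Let $s_1,\dots,s_n$ and $t_1,\dots,t_n$ lie in $[1,e^{n^2}]$ and have geometric means $s$ and $t$. Let $\Omega$ be the set of $V\in SL_n(\mathbb R)$ whose columns $v_i$ and dual basis vectors $b_i$ satisfy $|v_i|\le s_i$ and $|b_i|\le t_i$. There is an absolute constant $C$ such that, for all $\alpha\in(0,1)$,*

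$$
\operatorname{vol}\Omega\le\Big(C\,s^{\alpha^2}t^{(1-\alpha)^2}/\sqrt n\Big)^{n^2}.
$$

*Proof.* All implied constants are absolute.

1°. *Singular values.* Restricting to $\frac12\le\tau\le1$ loses at most half of the volume. Substitute $Y=\tau V\operatorname{diag}(1/s_i)$, which contributes the Jacobian $s^{n^2}$. Write $Y=O'\operatorname{diag}(\sigma_j)O^T$, with $O,O'$ orthogonal and $\sigma_1\le\dots\le\sigma_n$. Put $r_i=s_it_i$ and $\varepsilon_{ij}=r_i\sigma_j$.

The columns of $Y$ have length at most $1$, and row $i$ of $Y^{-1}$ has length at most $2r_i$. Therefore

$$
\sum_j\sigma_j^2\le n,\qquad(2s)^{-n}\le\prod_j\sigma_j\le s^{-n}, \tag{4.2}
$$

$$
\sum_{i,j}O_{ij}^2/\varepsilon_{ij}^2\le4n. \tag{4.3}
$$

With Haar probability measures $dO,dO'$, the standard change of variables formula (see [16]) is

$$
dY=2^{-n}\Big(\prod_{j=1}^n\operatorname{area}(\mathbb S^{j-1})\Big)^2\prod_{i<j}(\sigma_j^2-\sigma_i^2)\,d\sigma\,dO\,dO'.
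$$

Since $\operatorname{area}(\mathbb S^{j-1})\le j(2\pi e/j)^{j/2}\le e^{O(n)}n^{-j/2}$, the constant is at most $e^{O(n^2)}n^{-n^2/2}$.

Put $a_j=-\ln\sigma_j$. Then

$$
\prod_{i<j}(\sigma_j^2-\sigma_i^2)\,d\sigma\le\Big(\prod_j\sigma_j\Big)^n\prod_{i<j}\frac{\sigma_j}{\sigma_i}\,da .
$$

By (4.2), the first factor on the right is at most $s^{-n^2}$, which cancels the Jacobian. By (4.2) and (4.3), each $a_j$ lies in a fixed interval of length at most $3n^2$. Thus

$$
\operatorname{vol}\Omega\le e^{O(n^2)}n^{-n^2/2}\,\sup_\sigma\ P(\sigma)\prod_{i<j}\frac{\sigma_j}{\sigma_i}. \tag{4.4}
$$

Here $P(\sigma)$ is the Haar probability of (4.3), and the supremum is over $\sigma$ satisfying (4.2) and $P(\sigma)>0$.

2°. *The probability $P(\sigma)$.* Write a standard Gaussian matrix as $G=OR$, with $R$ upper triangular with positive diagonal. Then $O$ is Haar distributed and independent of $R$. The entries of $R$ are independent, are standard normal above the diagonal, and satisfy $\mathbb ER_{jj}^2=n-j+1$ [16]. Hence

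$$
\mathbb E(G_{ij}^2\mid O)=\sum_{h<j}O_{ih}^2+(n-j+1)O_{ij}^2 .
$$

Put $\Xi=\sum_{i,j}G_{ij}^2/\varepsilon_{ij}^2$. Since $\varepsilon_{ij}$ is nondecreasing in $j$,

$$
\mathbb E(\Xi\mid O)\le2n\sum_{i,j}O_{ij}^2/\varepsilon_{ij}^2,
$$

which is at most $8n^2$ when (4.3) holds. Jensen's inequality now gives

$$
e^{-4n^2}P(\sigma)\le\mathbb Ee^{-\Xi/2}=\prod_{i,j}(1+\varepsilon_{ij}^{-2})^{-1/2}\le\prod_{i,j}\min\{1,\varepsilon_{ij}\}. \tag{4.5}
$$

3°. *Level sets.* Put $\beta_i=\ln r_i\ge0$, and define

$$
\nu(u)=\#\{j\mid a_j>u\},\qquad\psi(u)=\#\{i\mid\beta_i>u\}.
$$

By (4.5), the logarithm of the expression under the supremum in (4.4) is at most $4n^2+J$, where

$$
J=\sum_{i<j}|a_i-a_j|-\sum_{i,j}(a_j-\beta_i)^+=\int_{\mathbb R}\big(\nu(n-\nu)-\nu(n-\psi)\big)\,du=\int_{\mathbb R}\nu(\psi-\nu)\,du .
$$

By (4.2), $\sum_j(-a_j)^+\le n/2$. For $u<0$ we have $\psi=n$, so this range contributes at most $n^2/2$ to $J$.

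For $u\ge0$, put $\chi=(\psi-\nu)^+$. Then $\nu+\chi\le n$ and

$$
(\nu+\chi)\big(\alpha^2\nu+(1-\alpha)^2\chi\big)-\nu\chi=\big(\alpha\nu-(1-\alpha)\chi\big)^2\ge0 .
$$

Hence

$$
\nu(\psi-\nu)\le n\big(\alpha^2\nu+(1-\alpha)^2\chi\big). \tag{4.6}
$$

We have $\int_0^\infty\psi=n\ln(st)$, and (4.2) gives $\int_0^\infty\nu=n\ln s+O(n)$.

The matrix $(O_{ij}^2)$ is doubly stochastic. By (4.3) and Birkhoff's theorem, some permutation $\pi$ satisfies $\sum_je^{2(a_j-\beta_{\pi(j)})}\le4n$. Therefore

$$
\int_0^\infty(\nu-\psi)^+\le\sum_j(a_j-\beta_{\pi(j)})^+\le2n .
$$

Since $\chi=\psi-\nu+(\nu-\psi)^+$, it follows that $\int_0^\infty\chi=n\ln t+O(n)$. Integrating (4.6) gives

$$
J\le n^2\big(\alpha^2\ln s+(1-\alpha)^2\ln t\big)+O(n^2),
$$

and (4.4) completes the proof. □

**Theorem 4.1.** *There is an absolute $c_3>0$ with the following property. Fix $\alpha\in(0,1)$ and let $n$ be sufficiently large. With probability at least $1-n^{-1/2}$, the random lattice $\Lambda$ satisfies (3.1), and every basis $v_1,\dots,v_n$ of $\Lambda$, with dual basis $b_1,\dots,b_n$, satisfies*

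$$
\prod_{i=1}^n\Big(|v_i|^{\alpha^2}|b_i|^{(1-\alpha)^2}\Big)^{1/n}\ge c_3\sqrt n. \tag{4.7}
$$

*Proof.* Take $c_3\le\frac12$ and $n\ge18$, so that $\lambda\ge1$. Suppose that (3.1) holds and some basis violates (4.7). After changing one sign, we may assume its determinant is $1$.

Round $|v_i|$ and $|b_i|$ up to powers of two, $s_i\ge1$ and $t_i\ge1$. Their geometric means satisfy

$$
s^{\alpha^2}t^{(1-\alpha)^2}\le2c_3\sqrt n\le\sqrt n .
$$

For $n$ large in terms of $\alpha$, this forces $\log_2s_i<n^2$ and $\log_2t_i<n^2$. So there are at most $n^{4n}$ possible lists $(s_i,t_i)$. By (4.1) and Lemma 4.1, the event under consideration has probability at most $n^{4n+1}(2Cc_3)^{n^2}$. This is at most $2^{-n^2}$ for a small absolute $c_3$. Finally, $(\pi n)^{-1/2}+2^{-n^2}\le n^{-1/2}$. □

**Theorem 4.2.** *For all sufficiently large $n$ there is an $S\succ0$ such that $\rho(S,W)\ge c_2n^{2+\sqrt2}$ for every $W\in GL_n(\mathbb Z)$.*

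*Proof.* Choose $\alpha=2-\sqrt2$. Then $\alpha^2=2(1-\alpha)^2$ and $(1-\alpha)^{-2}=3+2\sqrt2$. Take $\Lambda$ from Theorem 4.1, and let $S$ be a Gram matrix of $\Gamma=\Lambda^*$.

A unimodular $W$ corresponds to a basis $v_1,\dots,v_n$ of $\Lambda$. By (4.7), some index $i$ has

$$
|v_i|^2|b_i|\ge(c_3\sqrt n)^{3+2\sqrt2}.
$$

The point $x=\frac12\sqrt\lambda\,b_i/|b_i|$ lies in $\mathrm{Vor}(\Gamma)$. Its multiplier in (2.1) must be $\gamma_i=x^Tb_i=\frac12\sqrt\lambda\,|b_i|$. Hence

$$
\rho(S,W)\ge2|\gamma_i||v_i|^2=\sqrt\lambda\,|v_i|^2|b_i|\ge c_2n^{2+\sqrt2}.\qquad\square
$$

Taking $\alpha=\frac12$ in Theorem 4.1 gives the bound for Seysen's problem announced in the introduction. Condition (3.1) alone gives only the order $n$.

**Corollary 4.1.** *With probability tending to $1$ as $n\to\infty$, every basis of the random lattice $\Lambda$ satisfies $\max_i|v_i||b_i|\ge c_3^4n^2$.*

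**Remark 4.1.** We do not claim that the exponent $2+\sqrt2$ is sharp. For unimodular $W$ we have $|\gamma_i|\le\frac12|b_i|^2$ on the Voronoi cell. So $\rho(S,W)\le\sum_i|v_i|^2|b_i|^2$, and Seysen's bases [20] make this $n^{O(\log n)}$. Also, Theorem 2.1 is an existence result: its proof uses the canonical filtration and closest lattice vectors, and gives no polynomial-time construction of $W$.
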